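\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsthm,mathtools,amssymb}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*),ref=(\roman*)}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\nd}{\boldsymbol d}
\newcommand{\nde}{\boldsymbol{de}}
\newcommand{\PP}{\mathbb P}
\newcommand{\XX}{\mathbb X}
\newcommand{\YY}{\mathbb Y}
\newcommand{\BB}{\mathbb B}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Ham}{Ham}

\title{\textbf{Approximating The Nested Distance Of Order $r>1$\\ Within A Factor Below Three Takes\\ Nearly Quadratic Time, Unless SETH Fails}}
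\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nested distance of two scenario trees with $N$ nodes is computed by a recursion which compares all pairs of subtrees, and so is the nested Sinkhorn divergence. We show that even a crude approximation needs nearly quadratic time in the worst case, provided that the strong exponential time hypothesis (SETH) holds. For every order $r>1$ and every $\alpha<3$ there is a fixed number of stages for which no algorithm with running time $O(N^{2-\delta})$, $\delta>0$, approximates the nested distance within the factor~$\alpha$. Three stages suffice for $\alpha<3^{1/r}$. The hard trees have real states and a wide first stage, and scenarios are compared in the $\ell^1$-distance. The bound carries over to the nested Sinkhorn divergence, while the Wasserstein distance of the same trees can be approximated in almost linear time. For binary trees and every order $r\ge1$ we obtain the same conditional bound, but only for nearly exact computation.

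\medskip\noindent\textbf{Classification:} 90C15, 90C08, 68Q17, 49Q22
\end{abstract}

\section{Introduction}

The Wasserstein distance compares two probability measures by the cost of an optimal transport. The nested distance of Pflug~\cite{Pflug} and Pflug and Pichler~\cite{PflugPichler} compares two stochastic processes, and it admits only transport plans which respect the information available at each stage. It bounds the error made by solving a Lipschitz, convex multistage stochastic program on the wrong scenario tree. For this reason it is the usual criterion in tree generation and tree reduction, cf.~\cite{Book}.

Its computation is expensive. The backward recursion solves one transport problem for every pair of nodes at the same stage, so that the effort is at least quadratic in the number of scenarios. Pflug and Pichler~\cite[Section~9]{PflugPichler} already note that an efficient method should compare fewer subtrees. Qu and Tran~\cite{QuTran} and Pichler and Weinhardt~\cite{PW} accelerate the individual transport problems with Sinkhorn's iteration, and Eckstein and Pammer~\cite{EP} give a global Sinkhorn scheme. These methods still process all pairs. Hou and Toh~\cite{HouToh} skip pairs by means of lower bounds and report very large gains on many instances. It is natural to ask whether some method, exact or approximate, saves a power of the tree size on \emph{all} instances.

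This paper answers the question in the negative, under the strong exponential time hypothesis (SETH). Let $N$ be the number of nodes, let the order be $r>1$ and let scenarios be compared in the $\ell^1$-distance. For every $\alpha<3$ there is a fixed number of stages such that approximating the nested distance within the factor $\alpha$ takes time $N^{2-o(1)}$ (Theorem~\ref{thm:Main}). For the order $r=2$, three stages exclude every factor below~$\sqrt3$. The two hard trees have a wide first stage and differ in a single one of its branches. The difficulty is caused by the filtration: for a fixed number of stages, the Wasserstein distance of these trees can be approximated within $1+\varepsilon$ in time $N^{1+o(1)}$.

Two further results, again under SETH, include the order $r=1$. The closest pair in two lists of trees is as hard to approximate (Corollary~\ref{cor:Closest}), and the nested distance of complete binary trees cannot be computed with relative error $N^{-2}$ in time $O(N^{2-\delta})$ (Theorem~\ref{thm:Binary}). We do not exclude a constant factor for the nested distance of order~$1$.

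We are not aware of an earlier lower bound for approximating the nested distance of explicitly given trees; processes with a succinct description are studied in~\cite{Causal}. For the Wasserstein distance of order~$1$ in growing dimension, Rohatgi~\cite{Rohatgi} gives conditional quadratic lower bounds for exact computation and for polynomially small relative errors. A fixed factor cannot be excluded there, as Andoni and Zhang~\cite{AZ} and Beretta et al.~\cite{BCJW} reach every factor $1+\varepsilon$ in time $N^{2-\delta(\varepsilon)}$.

Our starting point is the theorem of Rubinstein~\cite{Rubinstein} on closest pairs in the Hamming cube. Its factor tends to~$1$ as the exponent tends to~$2$. We raise the factor to almost~$3$, the value known for closest pairs in the $\ell^\infty$-norm (cf.\ Indyk~\cite{Indyk}), by realizing an arbitrary graph by trees with a fixed number of stages. This step builds on the universality of the Wasserstein distance over $\ell^1$ (Bourgain~\cite{Bourgain}), on measures carried by cosets of a code (Khot and Naor~\cite{KhotNaor}) and on the random parities of Kushilevitz et al.~\cite{KOR}. We then turn the closest pair into a single nested distance by passing one atom along a chain of short steps. Andoni et al.~\cite{ANN} use such chains to embed snowflaked metrics into Wasserstein spaces.

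\paragraph{Outline of the paper.}
Section~\ref{sec:Preliminaries} fixes the notation and states the hypothesis. Section~\ref{sec:Subtrees} constructs subtrees whose closest pair is hard to approximate. Section~\ref{sec:Relay} contains the main result and its version for the Sinkhorn divergence. Section~\ref{sec:Binary} treats binary trees, and Section~\ref{sec:Summary} lists what remains open.

\section{Preliminaries}\label{sec:Preliminaries}

This section provides the definitions, three elementary rules for the nested distance and the hardness result on which we build. Throughout, the order $r\ge1$ is a fixed rational number.

\subsection{The distance of scenario trees}

A \emph{tree} with $T$ stages has its root at stage~$0$ and all its leaves at stage~$T$. Every node other than the root carries a real state and a conditional probability. A leaf $i$ determines the scenario $(\xi_1,\dots,\xi_T)$ of the states on its path. Leaves $i$ and $j$ of two trees have the distance
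\[ d_{ij}\coloneqq\sum_{t=1}^T|\xi_t-\tilde\xi_t|. \]
As in~\cite{Book,PW}, the filtration is given by the nodes, and siblings may carry equal states (see, however, Remark~\ref{rem:Variants}).

\begin{definition}[Nested distance]
A probability measure $\pi$ on the pairs of leaves of $\PP$ and $\tilde\PP$ is a \emph{nested plan} if, given any pair $(i_t,j_t)$ of nodes at a stage $t<T$ with positive probability, the pair of their successors has the marginals $P(\cdot\mid i_t)$ and $\tilde P(\cdot\mid j_t)$. The \emph{nested distance} of order $r$ is
\[ \nd(\PP,\tilde\PP)\coloneqq\min_{\pi\text{ nested}}\Big(\sum_{i,j}\pi_{ij}\,d_{ij}^r\Big)^{1/r}. \]
The \emph{Wasserstein distance} is the same minimum, taken over all couplings of the leaves.
\end{definition}

The value $\nd(\PP,\tilde\PP)^r$ results from a backward recursion, cf.~\cite[Chapter~2.10.3]{Book}. Pairs of leaves have the value $d_{ij}^r$. The value of an inner pair $(i_t,j_t)$ is the optimal cost of transporting $P(\cdot\mid i_t)$ to $\tilde P(\cdot\mid j_t)$, where the costs are the values of the pairs of successors.

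We compose trees as follows. For $h\in\mathbb R$ and a tree $\XX$, the \emph{branch} $z=(h,\XX)$ is the tree which has the deterministic state $h$ at stage~$1$ and then continues as~$\XX$. The tree $\langle z_1,\dots,z_M\rangle$ selects one of the branches $z_1,\dots,z_M$ at stage~$1$, each with probability~$1/M$. The tree $\kappa\XX$ has all states multiplied by $\kappa$, and $\|\XX\|$ is the largest value of $\sum_t|\xi_t|$ over the scenarios of~$\XX$.

\begin{lemma}\label{lem:Rules}
The following hold for trees with equal numbers of stages.
\begin{enumerate}
\item\label{enu:Branch} For $z=(h,\XX)$ and $\tilde z=(\tilde h,\tilde\XX)$,
\[ \max\big\{|h-\tilde h|,\ \nd(\XX,\tilde\XX)\big\}\le\nd(z,\tilde z)\le|h-\tilde h|+\nd(\XX,\tilde\XX). \]
\item\label{enu:Assignment} With $\sigma$ ranging over the permutations,
\[ \nd\big(\langle z_1,\dots,z_M\rangle,\langle\tilde z_1,\dots,\tilde z_M\rangle\big)^r=\frac1M\min_\sigma\sum_{k=1}^M\nd(z_k,\tilde z_{\sigma(k)})^r. \]
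\item\label{enu:Scaling} $\nd(\kappa\XX,\kappa'\XX)\le|\kappa-\kappa'|\,\|\XX\|$ and $\nd(\XX,\tilde\XX)\le\|\XX\|+\|\tilde\XX\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The nested plans of $z$ and $\tilde z$ are those of $\XX$ and $\tilde\XX$, and the first stage adds $|h-\tilde h|$ to every $d_{ij}$. This gives the lower bound in~\ref{enu:Branch} and, by Minkowski's inequality, the upper bound. Assertion~\ref{enu:Assignment} is the last step of the recursion together with Birkhoff's theorem. For~\ref{enu:Scaling} use the diagonal plan and the product plan, respectively.
\end{proof}

\subsection{Approximation algorithms}

We call a tree \emph{uniform} if all nodes of a stage have the same number of equally likely successors and all states are integers. The number of nodes in the input is denoted by $N$. In all our instances the states are bounded by a polynomial in~$N$. Algorithms run on a random access machine with words of $O(\log N)$ bits, and they may be randomized unless stated otherwise.

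\begin{definition}
An algorithm \emph{approximates} a quantity $x\ge0$ \emph{within the factor} $\alpha\ge1$ if its output lies in $[x,\alpha x]$ with probability at least $2/3$.
\end{definition}

\begin{remark}[Known upper bounds]\label{rem:Upper}
Fix $T$ and $\varepsilon>0$ and consider uniform trees. Minimum cost flows can be computed in almost linear time (Chen et al.~\cite{Flow}), so the recursion approximates the nested distance within $1+\varepsilon$ in time $N^{2+o(1)}$. For the Wasserstein distance, time $N^{1+o(1)}$ suffices. Indeed, a well-separated pair decomposition (Callahan and Kosaraju~\cite{CK}) covers the pairs of scenarios in $\mathbb R^T$ by $O(N)$ products of clusters, on each of which the distance is constant up to the factor $1+\varepsilon$. Sending the mass up one copy of the cluster hierarchy, across one arc per product and down a second copy is a flow problem with $O(N)$ arcs.
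\end{remark}

\subsection{The hypothesis}

The \emph{strong exponential time hypothesis} (SETH) of Impagliazzo and Paturi~\cite{IP} asserts that for every $\varepsilon>0$ there is a $k$ such that no randomized algorithm decides the satisfiability of $k$-CNF formulas with $\nu$ variables in time $O(2^{(1-\varepsilon)\nu})$. We write $\Ham$ for the Hamming distance.

\begin{theorem}[Rubinstein~\cite{Rubinstein}]\label{thm:Rubinstein}
Assume SETH. For every $\delta>0$ there are $c,\varepsilon>0$ such that no algorithm with running time $O(n^{2-\delta})$ approximates $\min_{a\in A,\,b\in B}\Ham(a,b)$ within the factor $1+\varepsilon$ for all sets $A,B\subset\{0,1\}^\ell$ of $n$ points each with $\ell\le c\log_2n$.
\end{theorem}

We need this result with an additive gap.

\begin{definition}[Gap problem]
An instance of $\mathrm{Gap}(c,\gamma)$ consists of sets $A,B\subset\{0,1\}^\ell$ of $n$ points each, $\ell\le c\log_2n$, and an integer $\tau\in[0,\ell]$. It is \emph{close} if $\Ham(a,b)\le\tau$ for some $(a,b)\in A\times B$, and \emph{far} if $\Ham(a,b)\ge\tau+\gamma\ell$ for all $(a,b)\in A\times B$. The task is to accept close and to reject far instances.
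\end{definition}

\begin{corollary}\label{cor:Gap}
Assume SETH. For every $\delta>0$ there are $c,\gamma>0$ such that $\mathrm{Gap}(c,\gamma)$ cannot be solved in time $O(n^{2-\delta})$.
\end{corollary}

\begin{proof}
We may assume $\delta\le1/2$. Take $c$ and $\varepsilon$ from Theorem~\ref{thm:Rubinstein} for $\delta/2$. Choose $\kappa\in(0,1/2)$ with binary entropy at most $1/(2c)$, so that Hamming balls of radius $\kappa\ell$ have at most $\sqrt n$ points, and set $\gamma\coloneqq\varepsilon\kappa$. Suppose that $\mathrm{Gap}(c,\gamma)$ can be solved in time $O(n^{2-\delta})$, and let $m$ be the minimal Hamming distance between $A$ and $B$.

Searching the balls around the points of $A$ finds $m$ if $m\le\kappa\ell$. Otherwise solve the gap problem for $\tau=0,\dots,\ell$, with $O(\log n)$ repetitions each to control the error probability. The smallest accepted $\tau$ satisfies $\tau\le m<\tau+\gamma\ell$, and hence $\tau+\gamma\ell\in[m,(1+\varepsilon)m]$. The total time is $(n^{3/2}+n^{2-\delta})(\log n)^{O(1)}=O(n^{2-\delta/2})$, which contradicts Theorem~\ref{thm:Rubinstein}.
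\end{proof}

\section{Closest subtrees}\label{sec:Subtrees}

The gap $\gamma$ in Corollary~\ref{cor:Gap} deteriorates as $\delta\to0$. In what follows we encode the points of $A$ and $B$ by small trees, in such a way that neither the new gap nor the number of stages depends on~$\gamma$.

\subsection{Trees which realize a graph}

Fix integers $q\ge2$ and $s\ge1$. For $k=0,1,\dots$ set
\begin{equation}\label{eq:psi}
p_k\coloneqq\frac{1-(1-2/q)^k}2\quad\text{and}\quad\psi(k)\coloneqq\E W_k^r,
\end{equation}
where $W_k$ is binomial with $s$ trials and success probability $p_k$. The function $\psi$ is nondecreasing and bounded by $s^r$, and $\psi(1)>0$. The gap which we shall obtain is
\[ \Lambda(q,s)\coloneqq\frac{\psi(3)}{\psi(1)}. \]

\begin{lemma}\label{lem:Lambda}
It holds that $\lim_{q\to\infty}\Lambda(q,1)=3$ and $\lim_{q\to\infty}\lim_{s\to\infty}\Lambda(q,s)=3^r$.
\end{lemma}

\begin{proof}
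We have $\Lambda(q,1)=p_3/p_1=3-6/q+4/q^2$. By the law of large numbers and bounded convergence, $\psi(k)/s^r\to p_k^r$ as $s\to\infty$, so that $\Lambda(q,s)\to\Lambda(q,1)^r$.
\end{proof}

Let $(V,E)$ be a finite, connected graph with shortest path distance $\rho$, and fix a vertex $o\in V$. For $v\in V$ let $\mathcal C_v$ be the collection of edge sets $F\subset E$ whose vertices of odd degree are exactly those in the symmetric difference $\{o\}\triangle\{v\}$. The following property of these sets is classical, cf.\ Edmonds and Johnson~\cite{EJ}.

\begin{lemma}\label{lem:Joins}
For $v,w\in V$ we have $|F\triangle\tilde F|\ge\rho(v,w)$ for all $F\in\mathcal C_v$ and $\tilde F\in\mathcal C_w$, with equality along a bijection $\mathcal C_v\to\mathcal C_w$. In particular, all $\mathcal C_v$ have the same positive cardinality.
\end{lemma}

\begin{proof}
Let $v\ne w$. The vertices of odd degree in $F\triangle\tilde F$ are $v$ and $w$. Every connected component has an even number of such vertices, so $F\triangle\tilde F$ contains a path from $v$ to~$w$. If $Q$ is the edge set of a shortest path from $v$ to $w$, then $F\mapsto F\triangle Q$ is the desired bijection. Finally, $\emptyset\in\mathcal C_o$.
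\end{proof}

We associate a tree with every edge set. Number the $q^{|E|}$ maps $E\to\{1,\dots,q\}$ by $\omega=1,\dots,q^{|E|}$, and let $E_\omega$ be the set of edges which the map $\omega$ sends to~$1$. For a uniformly distributed $\omega$, the set $E_\omega$ contains the edges independently with probability $1/q$. Let $\chi_F(\omega)\in\{0,1\}$ be the parity of $|F\cap E_\omega|$. The tree $\BB(F)$ has $s$ stages. At stage $t$ it draws $\omega_t$ uniformly and independently of the past, and it takes the state
\[ \xi_t=2\,\omega_t+\chi_F(\omega_t). \]

\begin{lemma}\label{lem:Parity}
For all $F,\tilde F\subset E$ it holds that $\nd\big(\BB(F),\BB(\tilde F)\big)^r=\psi(|F\triangle\tilde F|)$.
\end{lemma}

\begin{proof}
Consider scenarios of the two trees with draws $(\omega_t)$ and $(\tilde\omega_t)$. If $\omega_t=\tilde\omega_t$, then $|\xi_t-\tilde\xi_t|=\chi_{F\triangle\tilde F}(\omega_t)$. If $\omega_t\ne\tilde\omega_t$, then $|\xi_t-\tilde\xi_t|\ge1$. The distance of the scenarios is therefore at least
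\[ W\coloneqq\sum_{t=1}^s\chi_{F\triangle\tilde F}(\omega_t), \]
with equality under the diagonal plan, which is nested. The variable $W$ depends on the first scenario only. For $k=|F\triangle\tilde F|$ we have $\E(-1)^{\chi_{F\triangle\tilde F}(\omega_t)}=(1-2/q)^k$, so that $W$ has the law of $W_k$ in~\eqref{eq:psi} under every plan.
\end{proof}

For a word $\boldsymbol v=(v_1,\dots,v_J)$ of vertices define
\begin{equation}\label{eq:Word}
\XX(\boldsymbol v)\coloneqq\big\langle\,(s\,j,\ \BB(F))\colon j=1,\dots,J,\ F\in\mathcal C_{v_j}\big\rangle.
\end{equation}
This is a uniform tree with $s+1$ stages, and its shape does not depend on $\boldsymbol v$.

\begin{prop}[Realization of graphs]\label{prop:Graph}
For all words $\boldsymbol v,\boldsymbol w\in V^J$,
\[ \nd\big(\XX(\boldsymbol v),\XX(\boldsymbol w)\big)^r=\frac1J\sum_{j=1}^J\psi\big(\rho(v_j,w_j)\big). \]
\end{prop}

\begin{proof}
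We apply Lemma~\ref{lem:Rules}~\ref{enu:Branch} and~\ref{enu:Assignment}. Consider a branch of $\XX(\boldsymbol v)$ with index~$j$. If it is assigned to a branch with the same index, then the cost is at least $\psi(\rho(v_j,w_j))$ by Lemmas~\ref{lem:Joins} and~\ref{lem:Parity}. If it is assigned to a branch with another index, then the first states differ by at least $s$, and the cost is at least $s^r\ge\psi(\rho(v_j,w_j))$. The bijections of Lemma~\ref{lem:Joins} attain these bounds simultaneously, and every index has probability~$1/J$.
\end{proof}

\begin{remark}[The role of the filtration]
A nested plan has to pair $F$ with $\tilde F$ before the draws $\omega_t$ are known. An arbitrary coupling may choose $\tilde F$ afterwards, so as to match the few parities which are actually displayed. The lower bound in Proposition~\ref{prop:Graph} rests on this difference.
\end{remark}

\subsection{Amplification of the gap}

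As the graph is arbitrary, it can perform a statistical test on a sample of coordinates.

\begin{prop}[Amplification]\label{prop:Amplification}
Fix $q$, $s$ and $c,\gamma,\eta>0$. From an instance of $\mathrm{Gap}(c,\gamma)$ one can compute in time $n(\log n)^{O(1)}$ uniform trees $\XX_a$, $a\in A$, and $\YY_b$, $b\in B$, with the following properties. They have $s+1$ stages and a common shape, and their sizes and norms are $(\log n)^{O(1)}$. The minimum $\mu\coloneqq\min_{a,b}\nd(\XX_a,\YY_b)$ satisfies $\mu^r\ge\psi(1)$ and
\begin{align*}
\mu^r&\le\psi(1)+\eta\,\psi(3)&&\text{if the instance is close,}\\
\mu^r&\ge(1-\eta)\,\psi(3)&&\text{if the instance is far.}
\end{align*}
\end{prop}

\begin{proof}
Choose a constant $K\ge1$ with $e^{-K\gamma^2/2}\le\eta$. The graph has a left vertex $u^-$ and a right vertex $u^+$ for every $u\in\{0,1\}^K$, and two further vertices $o^-$ and $o^+$. We join $o^-$ to all left vertices, $o^+$ to all right vertices, and $o^-$ to $o^+$. We join $u^-$ to $w^+$ if
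\begin{equation}\label{eq:Test}
\frac{\Ham(u,w)}K\le\frac\tau\ell+\frac\gamma2.
\end{equation}
A left and a right vertex have no common neighbor, and they are connected through $o^-$ and $o^+$. Hence $\rho(u^-,w^+)=1$ if~\eqref{eq:Test} holds, and $\rho(u^-,w^+)=3$ otherwise.

Let $I$ run through the $J=\ell^K$ tuples in $\{1,\dots,\ell\}^K$, and write $a_I\in\{0,1\}^K$ for the corresponding coordinates of $a$. With~\eqref{eq:Word} set
\[ \XX_a\coloneqq\XX\big((a_I^-)_I\big)\quad\text{and}\quad\YY_b\coloneqq\XX\big((b_I^+)_I\big). \]
The size of the graph is bounded by a constant, so these trees have size and norm $O(J)=(\log n)^{O(1)}$. By Proposition~\ref{prop:Graph},
\[ \nd(\XX_a,\YY_b)^r=\beta\,\psi(1)+(1-\beta)\,\psi(3), \]
where $\beta$ is the probability that $(a_I,b_I)$ satisfies~\eqref{eq:Test} for a uniformly distributed~$I$. The quotient $\Ham(a_I,b_I)/K$ is an average of $K$ independent indicators with mean $\Ham(a,b)/\ell$. By Hoeffding's inequality, $\beta\ge1-\eta$ if $\Ham(a,b)\le\tau$, and $\beta\le\eta$ if $\Ham(a,b)\ge\tau+\gamma\ell$. The three bounds follow.
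\end{proof}

\begin{corollary}[Closest pair of trees]\label{cor:Closest}
Assume SETH, and let $r\ge1$ and $1\le\alpha<3$. There is a number $T$, depending on $\alpha$ and $r$ only, such that for no $\delta>0$ the smallest nested distance between two lists of uniform trees with $T$ stages can be approximated within the factor $\alpha$ in time $O(N^{2-\delta})$. For $\alpha<3^{1/r}$ one may take $T=2$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:Lambda} there are $q$ and $s$ with $\alpha^r<\Lambda(q,s)$, where $s=1$ if $\alpha^r<3$. Set $T=s+1$ and choose $\eta>0$ with $\alpha^r(\psi(1)+\eta\psi(3))<(1-\eta)\psi(3)$. An approximation of $\mu$ then separates close from far instances. As $N=n(\log n)^{O(1)}$, the running time $O(N^{2-\delta})$, $\delta\le1$, would solve $\mathrm{Gap}(c,\gamma)$ in time $O(n^{2-\delta/2})$ for all $c$ and $\gamma$, contrary to Corollary~\ref{cor:Gap}.
\end{proof}

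\begin{remark}[Point clouds]
Replace $\BB(F)$ by the single scenario in $\{0,1\}^E$ which indicates $F$, and the states $s\,j$ in~\eqref{eq:Word} by $|E|\,j$. Propositions~\ref{prop:Graph} and~\ref{prop:Amplification} then hold with $\psi(k)=k^r$ and $|E|+1$ stages. These trees branch at the root only, so that their nested distance is the Wasserstein distance. Under SETH, every factor $\alpha<3$ is thus excluded in time $O(N^{2-\delta})$ also for the closest pair between two lists of point clouds in $\ell^1$. Here the dimension is a constant which depends on $\delta$ as well.
\end{remark}

\section{Relayed transitions}\label{sec:Relay}

The nested distance is an average, and one close pair among $n^2$ pairs of subtrees hardly affects an average. This section removes the obstacle. We build two trees in which almost all mass stays in place, and in which a single atom has to cross from the first list to the second.

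\subsection{From the closest pair to one nested distance}

\begin{remark}\label{rem:Line}
Suppose that two measures on the line share unit atoms at $0,1/L,\dots,1$. The first has an additional atom at $0$ and the second at $1$. Moving this atom directly costs~$1$. Moving every atom on to its neighbor costs $L\cdot L^{-r}$, which tends to $0$ if $r>1$. Shared atoms thus relay mass almost for free. For $r=1$ they have no effect.
\end{remark}

Let $\XX_1,\dots,\XX_n$ and $\YY_1,\dots,\YY_n$ be trees with equal numbers of stages and norms at most $R$, and let $L\ge1$ be an integer. For $i,j=1,\dots,n$ define the branches
\begin{align*}
x_{i,k}&\coloneqq(kR/L,\ \XX_i),& y_{j,k}&\coloneqq(-kR/L,\ \YY_j)&&\text{for }0\le k\le2L,\\
x_{i,k}&\coloneqq\big(2R,\ (3-k/L)\,\XX_i\big),& y_{j,k}&\coloneqq\big(-2R,\ (3-k/L)\,\YY_j\big)&&\text{for }2L<k\le3L.
\end{align*}
Each of these ladders first moves its subtree away from the other list and then contracts it to zero. Let $Z$ be the list of all these branches, and let $x^*$ and $y^*$ be additional copies of $x_{1,3L}$ and $y_{1,3L}$. The trees
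\begin{equation}\label{eq:Trees}
\PP\coloneqq\langle x^*,Z\rangle\quad\text{and}\quad\tilde\PP\coloneqq\langle Z,y^*\rangle
\end{equation}
have $M\coloneqq2n(3L+1)+1$ branches each.

\begin{prop}[Relay]\label{prop:Relay}
With $\mu\coloneqq\min_{i,j}\nd(\XX_i,\YY_j)$ it holds that
\[ \mu^r\le M\cdot\nd(\PP,\tilde\PP)^r\le\mu^r+6\,R^rL^{1-r}. \]
\end{prop}

\begin{proof}
By Lemma~\ref{lem:Rules}~\ref{enu:Assignment}, the middle term is the cost of an optimal assignment of the branches.

For the lower bound we claim that $\nd(x_{i,k},y_{j,l})\ge\mu$ for all indices. If $k,l\le2L$, then the subtrees are $\XX_i$ and $\YY_j$. Otherwise the first states differ by at least $2R$, and $2R\ge\mu$ by Lemma~\ref{lem:Rules}~\ref{enu:Scaling}. In both cases the claim follows from Lemma~\ref{lem:Rules}~\ref{enu:Branch}. Now $\PP$ has one more branch of type $x$ than $\tilde\PP$. Every assignment therefore pairs some branch of type $x$ with a branch of type $y$, at cost at least~$\mu^r$.

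For the upper bound let $(i,j)$ attain $\mu$ and consider the chain
\[ x^*,\ x_{i,3L},\ \dots,\ x_{i,1},\ x_{i,0},\ y_{j,0},\ y_{j,1},\ \dots,\ y_{j,3L},\ y^*. \]
Assign every member except the last, as a branch of $\PP$, to the next member, as a branch of $\tilde\PP$. Assign all remaining branches to their own copies. By Lemma~\ref{lem:Rules}~\ref{enu:Branch} and~\ref{enu:Scaling}, the first and the last step of the chain have length $0$, the step from $x_{i,0}$ to $y_{j,0}$ has length $\mu$, and each of the other $6L$ steps has length at most $R/L$. The total cost is at most $\mu^r+6L\,(R/L)^r$.
\end{proof}

\subsection{The lower bound}

The following theorem is our main result.

\begin{theorem}[Inapproximability of the nested distance]\label{thm:Main}
Assume SETH, and let $r>1$ and $1\le\alpha<3$. There is a number $T$, depending on $\alpha$ and $r$ only, such that for no $\delta>0$ the nested distance of order $r$ of two uniform trees with $T$ stages can be approximated within the factor $\alpha$ in time $O(N^{2-\delta})$. For $\alpha<3^{1/r}$ one may take $T=3$.
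\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Lambda} there are $q$ and $s$ with $\alpha^r<\Lambda(q,s)$, where $s=1$ if $\alpha^r<3$. Set $T\coloneqq s+2$ and choose $\eta>0$ such that
\begin{equation}\label{eq:eta}
\alpha^r\big(\psi(1)+2\eta\,\psi(3)\big)<(1-\eta)\,\psi(3).
\end{equation}
Suppose that an algorithm with running time $O(N^{2-\delta})$, $0<\delta\le1$, exists. Take $c$ and $\gamma$ from Corollary~\ref{cor:Gap} for $\delta/2$.

Given an instance of $\mathrm{Gap}(c,\gamma)$, compute the trees of Proposition~\ref{prop:Amplification}. Their norms are bounded by an integer $R=(\log n)^{O(1)}$. As $r>1$, there is an integer $L=(\log n)^{O(1)}$ with $6R^rL^{1-r}\le\eta\,\psi(3)$. The trees~\eqref{eq:Trees} have $T$ stages and $N=n(\log n)^{O(1)}$ nodes. By Propositions~\ref{prop:Amplification} and~\ref{prop:Relay},
\begin{equation}\label{eq:Positive}
M\cdot\nd(\PP,\tilde\PP)^r\ge\psi(1)
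\end{equation}
for every instance, and
\begin{align*}
M\cdot\nd(\PP,\tilde\PP)^r&\le\psi(1)+2\eta\,\psi(3)&&\text{if the instance is close,}\\
M\cdot\nd(\PP,\tilde\PP)^r&\ge(1-\eta)\,\psi(3)&&\text{if the instance is far.}
\end{align*}
All states are multiples of $1/L$ and all branches have the same shape. Hence $L\PP$ and $L\tilde\PP$ are uniform trees, and their distance is $L\cdot\nd(\PP,\tilde\PP)$. By~\eqref{eq:eta}, an approximation of this distance within the factor $\alpha$ separates the two cases. We have solved $\mathrm{Gap}(c,\gamma)$ in time $n^{2-\delta}(\log n)^{O(1)}=O(n^{2-\delta/2})$, a contradiction.
\end{proof}

\begin{remark}[Explicit factors]
The proof excludes the factor $\alpha$ for $T$ stages whenever $\alpha^r<\Lambda(q,T-2)$ for some $q$. For $r=2$ we have $\psi(k)=s\,p_k(1-p_k)+s^2p_k^2$, so that $\Lambda(10,10)>4.1$ and $\Lambda(20,100)>6.5$. Under SETH, $3$ stages thus exclude the factor $1.73$, $12$ stages the factor $2$, and $102$ stages the factor $2.5$.
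\end{remark}

\begin{remark}[Variants]\label{rem:Variants}
The statement for three stages holds for every $\ell^p$-distance of scenarios, in particular for the cost $\sum_t|\xi_t-\tilde\xi_t|^r$ of the adapted Wasserstein distance. Indeed, Lemma~\ref{lem:Rules} remains valid, and for $s=1$ Lemma~\ref{lem:Parity} involves a single stage.

Further, the theorem holds for trees in which all nodes carry distinct states, so that the filtration is generated by the process. To see this, multiply the integer states by $N^3$ and add to each the serial number of its node. The second operation changes the nested distance by at most $TN$, while the distance is at least $N^2\psi(1)^{1/r}$ by~\eqref{eq:Positive}. The strict inequality~\eqref{eq:eta} absorbs this error.
\end{remark}

\subsection{Nested Sinkhorn divergence}

For $\lambda>0$ let $\pi^S$ minimize $\sum_{i,j}\pi_{ij}\,d_{ij}^r-\frac1\lambda H(\pi)$ among the nested plans, where $H$ is the entropy. Following~\cite{PW}, we write $\nde_S^r$ for the minimal value and $\nd_S^r\coloneqq\sum_{i,j}\pi^S_{ij}\,d_{ij}^r$ for its transport part. The relaxation does not circumvent the lower bound.

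\begin{corollary}
Assume SETH, let $r>1$ and fix $\lambda>0$. Then Theorem~\ref{thm:Main} holds with $\nd_S$ in place of the nested distance. It holds as well for $\nde_S$ on instances where $\nde_S^r$ is positive.
\end{corollary}

\begin{proof}
Both $\nd_S^r$ and $\nde_S^r$ differ from $\nd^r$ by at most $H(\pi^S)/\lambda\le2\log N/\lambda$, cf.~\cite[Corollary~4.3]{PW}. Multiply the states of the hard trees by $N$. By~\eqref{eq:Positive} and $M\le N$ we then have $\nd^r\ge N^{r-1}\psi(1)$. The ratios $\nd_S^r/\nd^r$ and $\nde_S^r/\nd^r$ therefore tend to~$1$ uniformly over the instances, and by~\eqref{eq:eta} the two cases remain separated for large~$n$.
\end{proof}

\section{Binary trees}\label{sec:Binary}

The trees of the preceding section branch widely at the root. Here we show that the recursion is essentially optimal for binary trees as well, for every $r\ge1$, if high accuracy is required. The stages evaluate a Boolean formula. This strategy was developed for the edit distance by Backurs and Indyk~\cite{BI} and Abboud et al.~\cite{AHVW}; see~\cite{ABHVZ} for subtree isomorphism.

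We use complete binary trees with equal probabilities whose states vanish before the last stage. Such a tree with $h$ stages is a vector of $2^h$ terminal states, and we write $[x,x']$ for the concatenation of two such vectors. By the recursion, $\nd(x,y)^r=2^{-h}S(x,y)$, where $S(x,y)=|x-y|^r$ for $h=0$ and
\begin{equation}\label{eq:S}
S\big([x,x'],[y,y']\big)=\min\big\{S(x,y)+S(x',y'),\ S(x,y')+S(x',y)\big\}.
\end{equation}
For vectors of length $2^h$ with entries in $[0,3^h]$ set $x\oplus x'\coloneqq[x,\ x'+2\cdot3^h]$, which has entries in $[0,3^{h+1}]$. Entries of two such vectors differ by at most $3^h$ if they lie in the same half, and by at least $3^h$ otherwise. It follows that
\begin{equation}\label{eq:Sum}
S(x\oplus x',\ y\oplus y')=S(x,y)+S(x',y').
\end{equation}

\begin{definition}
A function $g$ on $\{0,1\}^k\times\{0,1\}^k$ with $g(0,\cdot)=g(\cdot,0)=0$ is \emph{represented with $h$ stages} if there are integer vectors $x(a)$ and $y(b)$ of length $2^h$ with entries in $[0,3^h]$ and an integer $D\le2^h$ such that
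\[ S\big(x(a),y(b)\big)=D-2\,g(a,b)\quad\text{for all }a,b. \]
\end{definition}

Define the formulas $f_0(z)\coloneqq z$ and $f_{l+1}\coloneqq(f_l\wedge f_l)\vee(f_l\wedge f_l)$, where the four copies have disjoint variables. We write $a\wedge b$ for the coordinatewise conjunction.

\begin{prop}\label{prop:Formula}
The function $(a,b)\mapsto f_l(a\wedge b)$ is represented with $5l+2$ stages. The vectors and the constant $D$ can be computed in time $2^{O(l)}$.
\end{prop}

\begin{proof}
For $l=0$ take $x(a)=(a\oplus a)\oplus(1\oplus0)$ and $y(b)=(b\oplus1)\oplus(b\oplus0)$. By~\eqref{eq:Sum},
\[ S\big(x(a),y(b)\big)=|a-b|+(1-a)+(1-b)=2-2ab. \]

Now let $g$ be represented with $h$ stages, and abbreviate $g_1=g(a_1,b_1)$ and $g_2=g(a_2,b_2)$. By~\eqref{eq:Sum}, the \emph{sum} $g_1+g_2$ is represented with $h+1$ stages. The \emph{maximum} is represented with $h+2$ stages by
\[ \big[x(a_1)\oplus x(0),\ x(0)\oplus x(a_2)\big]\quad\text{and}\quad\big[y(b_1)\oplus y(b_2),\ y(0)\oplus y(0)\big], \]
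because the two terms in~\eqref{eq:S} are $4D-2g_1$ and $4D-2g_2$.

Suppose in addition that $g$ takes exactly the values $0$ and $1$. Represent the sum and then the maximum of two sums, and fix the arguments of the second sum such that it equals~$1$. The resulting vectors have $h+3$ stages and satisfy
\[ S=8D-2\max\{g_1+g_2,\ 1\}=(8D-2)-2\,g_1g_2, \]
so they represent the \emph{conjunction} $g_1g_2$. A maximum of two conjunctions takes $h+5$ stages, and the assertion follows by induction.
\end{proof}

\begin{theorem}[Binary trees]\label{thm:Binary}
Let $r\ge1$, and suppose that an algorithm approximates the nested distance of two uniform, complete binary trees within the factor $1+N^{-2}$.
\begin{enumerate}
\item\label{enu:Poly} If its running time is $O(N^{2-\delta})$ with $0<\delta\le1$, then the satisfiability of Boolean formulas with $\nu$ variables and size $w\ge\nu$ can be decided in time $2^{(1-\delta/2)\nu}w^{O(1)}$. In particular, SETH fails.
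\item\label{enu:Logs} If it is deterministic and its running time is $O(N^2/\log^kN)$ for every $k$, then $\mathsf{NEXP}$ is not contained in non-uniform $\mathsf{NC}^1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the theorem of Spira~\cite{Spira}, a formula of size $w$ can be converted in polynomial time into an equivalent one of depth $l=O(\log w)$ with binary gates $\wedge$ and $\vee$ and literals as inputs. By duplicating subformulas we may assume that it is $f_l$, applied to a list of literals. Let $\nu$ be even and split the variables into two halves. An assignment of the first half defines a vector $a$, which contains the values of the literals of this half and the entry $1$ at all other positions. An assignment of the second half defines $b$ in the same way. The value of the formula is $f_l(a\wedge b)$.

Concatenate the $n\coloneqq2^{\nu/2}$ vectors $x(a)$ of Proposition~\ref{prop:Formula} to one tree, and the $n$ vectors $y(b)$ to another. These trees have $N=n\,w^{O(1)}$ nodes. By~\eqref{eq:S}, their value $S$ is the minimum of $\sum S(x(a),y(b))$ over the assignments which are induced by automorphisms of the first $\nu/2$ stages. Every term equals $D$ or $D-2$, and every pair $(a,b)$ occurs in one of these assignments. Hence $S=nD$ if the formula is unsatisfiable, and $S\le nD-2$ otherwise. As $nD\le N$ and $(1+N^{-2})^r<1+2/N$ for large $N$, the algorithm separates the two cases. This proves~\ref{enu:Poly}.

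In case~\ref{enu:Logs} we obtain, for every $k$, a deterministic algorithm which decides the satisfiability of formulas of size $\nu^k$ in time $O(2^\nu/\nu^k)$. By the theorem of Williams~\cite{Williams}, in the form stated in~\cite{AHVW}, such algorithms imply that $\mathsf{NEXP}$ is not contained in non-uniform $\mathsf{NC}^1$.
\end{proof}

\begin{remark}
The recursion needs $O(N^2)$ operations on binary trees. By~\ref{enu:Logs}, a deterministic method which saves every power of $\log N$ would already prove a long-sought circuit lower bound. This implication does not rely on SETH.
\end{remark}

\section{Summary}\label{sec:Summary}

The filtration changes the computational complexity of optimal transport. For uniform trees with a fixed number of stages, the Wasserstein distance has an approximation scheme with almost linear running time. Under SETH, the nested distance of order $r>1$ and its Sinkhorn relaxation need nearly quadratic time for every factor below $3^{1/r}$ with three stages, and for every factor below $3$ with a suitable fixed number of stages. The exponent~$2$ of the backward recursion is then optimal (cf.\ Remark~\ref{rem:Upper}), and methods which save a power of $N$ have to exploit special structure of the instance.

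The results are asymptotic worst-case bounds, and their constants are large. Theorem~\ref{thm:Main} concerns the relative error for trees with a wide first stage. It makes no claim about additive errors or about constant factors for trees with bounded branching.

Two questions remain open here. The relay fails for $r=1$ (Remark~\ref{rem:Line}), and we do not know whether a constant factor is hard for this order. Further, the factor $3$ is the limit which the triangle inequality sets to encoding the two lists separately, cf.~\cite{Rubinstein}. We do not know whether some larger constant factor can be reached in time $O(N^{2-\delta})$ for all trees with a fixed number of stages.

\end{document}
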